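\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Uon}{U_{\mathrm{on}}}
\newcommand{\Uoff}{U_{\mathrm{off}}}

\title{\bf Minimax Knowledge Transfer\\ for Offline $Q$-Learning under Partial Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
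Records from related environments are a natural remedy when offline data from a target environment are scarce. Existing guarantees for transfer $Q$-learning suggest that the target sample then has to pay only for the difference between the tasks, but they assume uniform data coverage. We determine what happens when the data need only cover an optimal target policy. Let $q$ be the log-cardinality of the Bellman and policy classes, $s\le q$ that of the class of target corrections, and $H$ the effective horizon. Let $m_0$ and $m_s$ be the target and source sample sizes divided by their coverage coefficients. The minimax value loss over general function classes is
\[
H\wedge H^2\left\{\sqrt{\frac{q}{m_s+Hm_0}}+\sqrt{\frac{s}{Hm_0}}+\frac{q}{m_0}\right\},
\]
up to absolute constants and one logarithm in the last term. The last term charges the complexity of the entire task to the target sample. It is unavoidable even when the two environments differ at one state-action pair and each dataset covers all policies in its own environment. A pessimistic estimator attains the rate without knowing the coverage coefficients.
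\end{abstract}

\section{Introduction}

A hospital or a firm that must learn a sequential policy from a small archive often has a much larger archive from a related population. Transfer $Q$-learning uses the large source archive to learn the structure that the populations share. The small target archive is then used to learn a correction.

\citet{LGC26} develop this idea through Direct Transfer Fitted $Q$-Iteration, which fits the target jointly with a weighted aggregate of the sources. Their value bound separates a pooled estimation term from a target-correction term. This separation expresses the main promise of transfer: with enough source data, the required target sample should depend on the complexity of the correction alone. Their analysis, like that of \citet{CCJ24}, assumes a well-conditioned design in every task, and it comes without a lower bound.

Logged decisions seldom explore that well. In single-task offline reinforcement learning (RL), the accepted requirement is that the data cover one optimal policy, and pessimism protects the learner against the rest \citep{Rash21,Xie21}. We ask whether the promise of transfer survives under this requirement, and how much source data can save.

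We answer both questions for general function classes. With the notation of the abstract, let $C_0$ be the target coverage coefficient, and suppose that a value loss of at most $\zeta$ is required. The necessary and sufficient target sample sizes have orders
\begin{equation}\label{eq:intro}
\underbrace{C_0\,\frac{H^3q}{\zeta^2}}_{\text{no source data}}
\qquad\text{and}\qquad
\underbrace{C_0\left(\frac{H^3s}{\zeta^2}+\frac{H^2q}{\zeta}\right)}_{\text{abundant source data}},
\end{equation}
up to a logarithm of the total sample size in the last term. Source data therefore remove $q$ from the $\zeta^{-2}$ term, but they reduce the target requirement only by the factor $\min\{q/s,H/\zeta\}$. When $\zeta$ is a fixed fraction of the value range $H$, the gain is at most logarithmic.

The additional term is the cost of deciding whether the source fit can be trusted at the states to which the target dynamics lead. This decision can be hard even when the correction consists of two numbers. For the upper bound, the difficulty is to confine that cost to $q/m_0$. The usual uniform bound over continuation values and policies gives $\sqrt{q/m_0}$ and erases the benefit of transfer. In addition, target observations outside the source support contaminate the correction, and the learner does not know which observations these are.

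Our estimator addresses the two problems separately. It estimates the correction at a single reference value function, using comparisons whose weights adapt to the source confidence sets. It estimates the backups of all other value functions through their differences from the reference. Pessimistic updates of the reference make the relevant differences have small variance along the optimal policy.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:method} sets up the problem, and Section~\ref{sec:alg} describes the estimator. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\section{Literature Review}\label{sec:lit}

\paragraph{Offline reinforcement learning.}
Tabular rates under single-policy coverage were studied by \citet{Rash21} and settled by \citet{Li24}. With general function classes, \citet{Xie21} maximize a pessimistic evaluation over policies, while \citet{CJ22} select the smallest plausible optimal value function. \citet{LSW26} compare the two principles. We use the first to choose the output policy and the second to update the reference.

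Our analysis also uses the total-variance argument of \citet{AMK13} and variance reduction around a reference \citep{Sid18}. Lemma~\ref{lem:var} is a version for differences of the residual form of total variance in \citet{XX26}. Those authors show that Bellman completeness alone forces a sample size of order $H^4/\zeta^2$. The factor $H^3$ in \eqref{eq:intro} relies on our stronger closure assumption. Hard instances that hide a partition of the states appear in \citet{Fos22} and \citet{LSW26}, and we adapt from \citet{Jia24} the idea of using repeated layers to handle trajectory data. These works concern one task.

\paragraph{Transfer learning.}
In regression, a source fit followed by a simple target correction yields rates with a source term and a correction term \citep{Bas21,LCL22}. A separate literature studies the use of target covariates to judge whether a source predictor is reliable \citep{BU12,GKKM20,KSV24}. Our lower bound shows that a related testing problem arises inside offline RL, although the target data contain rewards and transitions. Our confidence sets follow the tradition of estimation by pairwise tests \citep{Bir06} and of tests with optimized linear statistics \citep{GJN15}.

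\paragraph{Transfer learning for reinforcement learning.}
Applying source and target Bellman operators to a common continuation value is the re-targeting idea of \citet{CLJ22}. It was developed further by \citet{CCF25} and, for online learning, by \citet{CZCY26}. \citet{Qu24} and \citet{Wu26} prove upper and lower bounds for tabular problems with offline source data and online target interaction. Our source coverage coefficient is the discounted analogue of the one in \citet{Wu26}.

The closest works are \citet{CCJ24} and \citet{LGC26}, which give upper bounds for stationary, fully offline transfer with linear sieves. We take from the latter the comparison of the target with a weighted source aggregate, and the principle that the source fit should remain adjustable when target data are used. To our knowledge, the minimax rate for offline transfer with general function classes under partial coverage has not been determined before.

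\section{Methodology}\label{sec:method}

\subsection{Statistical Formulation}

Task $0$ is the target, and tasks $1,\ldots,K$ are sources. They share a countable state space $\cX$, a finite action space $\cA$, and a discount factor $\gamma\in[0,1)$. Put $H=(1-\gamma)^{-1}$ and write $z=(x,a)$. Task $k$ has kernel $P_k$ and rewards in $[0,1]$ with mean $r_k$. The target starts from a known distribution $\nu$, and $v^\pi$ denotes its expected discounted return under $\pi$.

We normalize value functions to lie in $[0,1]$. For $V:\cX\to[0,1]$, define the Bellman backup
\[
\cT_kV=(1-\gamma)r_k+\gamma P_kV .
\]
The normalized target value functions satisfy $Q^\pi=\cT_0V^\pi$ and $Q^*=\cT_0V^*$, with $V^*=\max_aQ^*(\cdot,a)$. Returns are not normalized, so $v^\pi=H\nu(V^\pi)$.

Fix a deterministic optimal target policy $\pi^*$, and let
\[
d(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi^*}\{(X_t,A_t)=z\}
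\]
be its occupancy in the target. Throughout, $\|u\|=\E_d|u|$, and $\lesssim$ hides absolute constants only.

\subsection{Target and Source Data}

Task $k$ supplies $n_k$ independent tuples $(Z,R,X')$, where $Z\sim\mu_k$, $\E[R\mid Z]=r_k(Z)$, and $X'\sim P_k(\cdot\mid Z)$. The samples from different tasks are independent, and the designs $\mu_k$ are unknown. Set
\[
n_s=\sum_{k\ge1}n_k,\qquad n=n_0+n_s,\qquad w_k=n_k/n_s .
\]
Independent trajectories reduce to this model by keeping one transition from each at an independent random time.

\subsection{Task Discrepancy and Bellman Defect}

We describe the discrepancy between tasks by the aggregate correction
\[
\cT_0V-\sum_{k=1}^Kw_k\cT_kV .
\]
As an operator on $V$, it depends only on rewards and kernels. Differences among sources may cancel in it.

To measure the quality of a value function along the optimal policy, define its \emph{Bellman defect}
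\[
\Delta(V)=\E_{z=(x,a)\sim d}\,|V(x)-\cT_0V(z)| .
\]
Note that $\Delta(0)\le1/H$. For $D:\cX\to[-1,1]$, let $\sigma_D^2(z)$ be the variance of $\gamma D(X')$ when $X'\sim P_0(\cdot\mid z)$.

\begin{lemma}[Defect, value, and variance]\label{lem:var}
For all $V,W:\cX\to[0,1]$,
\begin{align}
\E_d[V(x)-\cT_0V(z)]&=\{\nu(V)-\nu(V^*)\}/H,\label{eq:flow}\\
\|\sigma_{V-W}^2\|&\le2\Delta(V)+2\Delta(W).\label{eq:var}
\end{align}
\end{lemma}

The right side of \eqref{eq:var} has no additive constant. Once the backup of one function with small defect is known, the backups of the others can be estimated from responses with little noise.

\section{Pessimistic Q-Learning for Data Transfer}\label{sec:alg}

\subsection{A Weighted Comparison Test}

Consider covariates $z_1,\ldots,z_N$ and responses $y_i\in[-1,1]$. Given the covariates, suppose the responses are independent, with means $\bar y(z_i)$ and variances $\sigma^2(z_i)$. For $\omega\in\mathbb R^N$, write $\ip{\omega}{u}=N^{-1}\sum_i\omega_iu(z_i)$, and define $\ip{\omega}{y}$ likewise. Squares and absolute values of vectors are coordinatewise.

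Each candidate $\theta$ in a finite set $\Theta$ specifies a function $h_\theta$, a bias allowance $B_\theta(\omega)\ge0$, and a variance allowance $S_\theta(\omega)\ge0$. These do not depend on the responses, and the allowances depend on $\omega$ only through $|\omega|$. At level $\ell>0$, define the tolerance
\[
t_\theta(\omega)=B_\theta(\omega)+\sqrt{2\ell S_\theta(\omega)/N}+2\ell\|\omega\|_\infty/N .
\]
For each pair $(\theta,\theta')$ for which some $\omega$ satisfies
\[
|\ip{\omega}{h_\theta-h_{\theta'}}|>t_\theta(\omega)+t_{\theta'}(\omega),
\]
choose one such \emph{witness} $\omega$ without looking at the responses. The test \emph{accepts} $\theta$ if $|\ip{\omega}{y-h_\theta}|\le t_\theta(\omega)$ for all chosen witnesses. Call $\theta$ \emph{correct} if, for every $\omega$,
\[
|\ip{\omega}{\bar y-h_\theta}|\le B_\theta(\omega)
\quad\text{and}\quad
\ip{\omega^2}{\sigma^2}\le S_\theta(\omega).
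\]

\begin{proposition}[Validity and resolution of the test]\label{prop:test}
With probability at least $1-2|\Theta|^2e^{-\ell}$, all correct candidates are accepted. Moreover, any two accepted candidates satisfy
\begin{equation}\label{eq:resolve}
\ip{\omega}{|h_\theta-h_{\theta'}|}\le t_\theta(\omega)+t_{\theta'}(\omega)
\qquad\text{for every }\omega\ge0 .
\end{equation}
\end{proposition}

The level has to pay only for $|\Theta|$, however complicated the allowances are. Since \eqref{eq:resolve} holds for all weights, the analysis can apply it to the unknown density ratio $d/\mu_k$.

\subsection{Confidence Sets and Reference Updates}

The inputs are a finite class $\cG$ of $[0,1]$-valued functions of $z$, a finite class $\cF$ of $[-1,1]$-valued functions of $z$, a finite class $\Pi$ of deterministic policies, an approximation level $\eps\in[0,1]$, and $\delta\in(0,1)$. Put
\begin{equation}\label{eq:qs}
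s=\log(e|\cF|/\delta),\qquad q=\log(eK|\cG||\cF||\Pi|/\delta).
\end{equation}
Write $g^\pi(x)=g(x,\pi(x))$ and $g^{\max}(x)=\max_ag(x,a)$, and let
\[
\cV=\{0\}\cup\{g^{\max}:g\in\cG\}\cup\{g^\pi:g\in\cG,\ \pi\in\Pi\}.
\]
Assume $n_0\ge4$, and set $\Upsilon=\lfloor\log_2n_0\rfloor-1$. Take disjoint target blocks $\tau=0,\ldots,\Upsilon$ of sizes $N_\tau=\lfloor n_0/2^{\tau+1}\rfloor\ge n_0/2^{\tau+2}$. We use the test in four ways.

\paragraph{(a) Source backups.}
For $k\ge1$ and $V\in\cV$, use sample $k$ with responses $(1-\gamma)R+\gamma V(X')$. The candidates are $g\in\cG$, with $h_g=g$, $B=\eps\ip{|\omega|}{1}$, $S=\ip{\omega^2}{1}$, and $\ell=12q$. Call the accepted set $\cG_k(V)$.

\paragraph{(b) Target rewards.}
Do the same on target block $0$ with $V=0$, but take $S=H^{-2}\ip{\omega^2}{1}$. Call the accepted set $\cU_0$.

\paragraph{(c) Differences of target backups.}
For $V,W\in\cV$, use block $0$ with $y=\gamma(V-W)(X')$. The candidates are pairs $\theta=(h_1,h_2)$ with $h_1\in\cG-\cG$ and $h_2\in\gamma(\cG-\cG)$. Set
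\[
v_\theta=(h_2-h_1^2)_++6\eps,\qquad B=2\eps\ip{|\omega|}{1},\qquad S_\theta=4\ip{\omega^2}{v_\theta},\qquad \ell=12q .
\]
Test $h_1$ against $y$, and separately test $h_2$ against $y^2$. Let $\Theta(V,W)$ contain the pairs accepted both times.

\paragraph{(d) The correction at a reference.}
Given $W\in\cV$ and a block $\tau\ge1$, pick any $g_k\in\cG_k(W)$ for each source. Use the responses $(1-\gamma)R+\gamma W(X')$. The candidates are $f\in\cF$, with $h_f=\sum_kw_kg_k+f$, level $\ell=12\tau s$, and
\begin{align*}
B(\omega)&=2\eps\ip{|\omega|}{1}+\sum_{k=1}^Kw_k\max_{g\in\cG_k(W)}\ip{|\omega|}{|g-g_k|},\\
S(\omega)&=2\max_{\theta\in\Theta(W,0)}\ip{\omega^2}{H^{-2}+v_\theta}.
\end{align*}
The resulting confidence set for $\cT_0W$ is
\[
\cU_\tau=\Bigl\{\sum_kw_kg_k'+f:\ g_k'\in\cG_k(W),\ f\text{ accepted}\Bigr\}.
\]
The allowance $B$ discourages witnesses from weighting target observations at which the source fits disagree.

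\medskip
Finally, say that $(Q,V)\in\cG\times\cV$ is \emph{compatible} with $(W,\cU)$ if
\[
\|Q-u-h_1\|_\infty\le6\eps\quad\text{for some }u\in\cU\text{ and }(h_1,h_2)\in\Theta(V,W).
\]
This means that $Q$ is a plausible target backup of $V$. Algorithm~\ref{alg:main} combines these ingredients. If any required set is empty, it returns an arbitrary policy.

\begin{algorithm}[ht]
\caption{Pessimistic Transfer $Q$-Learning}\label{alg:main}
\begin{algorithmic}[1]
\State Compute the sets in (a), (b), and (c). Set $W_\Upsilon=0$.
\For{$\tau=\Upsilon,\Upsilon-1,\ldots,1$}
  \State Compute $\cU_\tau$ by (d), using the reference $W_\tau$ and block $\tau$.
  \If{$\tau\ge2$}
    \State Minimize $\nu(Q^{\max})$ over $Q$ with $(Q,Q^{\max})$ compatible with $(W_\tau,\cU_\tau)$.
    \State Set $W_{\tau-1}=Q^{\max}$ for a minimizer $Q$.
  \EndIf
\EndFor
\State For $\pi\in\Pi$, let $\mathrm{LB}(\pi)$ be the minimum of $\nu(g^\pi)$ over $g\in\cG$ such that $(g,g^\pi)$ is compatible with both $(W_1,\cU_1)$ and $(0,\cU_0)$.
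\State \Return $\widehat\pi\in\arg\max_{\pi\in\Pi}\mathrm{LB}(\pi)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Regularity Conditions}

\begin{assumption}[Approximation and similarity]\label{as:approx}
For every $V:\cX\to[0,1]$, each of $\cT_0V,\ldots,\cT_KV$ is within $\eps$ of $\cG$ in supremum norm, and $\cT_0V-\sum_kw_k\cT_kV$ is within $\eps$ of $\cF$.
\end{assumption}

\begin{assumption}[Partial coverage]\label{as:cover}
We have $d\le C_0\mu_0$ and $d\le C_s\mu_k$ for $k\ge1$.
\end{assumption}

Approximation of the backups of all bounded functions holds in linear MDPs, and under the H\"older conditions of \citet{LGC26}, with $\cG$ a net of the sieve. It is stronger than Bellman completeness. Our similarity condition concerns the environments, whereas theirs concerns the fitted iterates of their algorithm.

Define the effective sample sizes and the policy approximation error by
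\[
m_0=\frac{n_0}{C_0},\qquad m_s=\frac{n_s}{KC_s},\qquad
\eps_\Pi=\min_{\pi\in\Pi}d\{(x,a):\pi(x)\ne a\}.
\]
In particular, $\eps_\Pi=0$ if $\pi^*\in\Pi$. We allow $C_s=\infty$, which imposes no condition on the source designs and gives $m_s=0$.

\subsection{Upper Bound}

\begin{theorem}[Policy value loss under partial coverage]\label{thm:upper}
Suppose Assumptions~\ref{as:approx} and~\ref{as:cover} hold, and let $q,s$ be as in \eqref{eq:qs}. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
v^{\pi^*}-v^{\widehat\pi}\lesssim H^2\Biggl\{
\underbrace{\eps+\eps_\Pi}_{\text{approximation}}
+\underbrace{\sqrt{\frac{q}{m_s+Hm_0}}}_{\text{pooled estimation}}
+\underbrace{\sqrt{\frac{s}{Hm_0}}}_{\text{correction}}
+\underbrace{\frac{q}{m_0}}_{\text{certification}}\Biggr\}.
\]
\end{theorem}

The pooled and correction terms correspond to those of \citet{LGC26}, here with explicit horizon and coverage factors. The certification term is the only one that involves $q$ and does not decrease with the source sample. The estimator does not use $C_0$ or $C_s$. If the sources fail to cover $\pi^*$, it retains the target-only rate $\sqrt{H^3q/m_0}$, apart from approximation error.

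For an example, suppose that all backups lie in a linear sieve of dimension $q_0$, that each aggregate correction uses at most $s_0\ge1$ basis functions, and that $\pi^*$ is greedy for $Q^*$ under a fixed tie-breaking rule. Volumetric nets at scale $\eps=1/n$ give $\log|\cG|\lesssim q_0\log n$ and $\log|\cF|\lesssim s_0\log(q_0n)$. Reserve half of the target states, and let $\Pi$ contain one greedy policy of the sieve for each possible action pattern on them. The usual Vapnik--Chervonenkis bounds give $\log|\Pi|\lesssim q_0\log(n|\cA|)$ and, with probability $1-\delta$, $\eps_\Pi\lesssim q_0\log(n|\cA|/\delta)/m_0$. The theorem thus applies with $q_0$ and $s_0$ in place of $q$ and $s$, up to logarithms. No eigenvalue or compatibility condition on the design is needed.

\subsection{Minimax Optimality}

Take $K=1$, and now regard $q$ and $s$ as complexity budgets. Define
\[
\mathfrak R=\sup_{\cX,\cA,\nu,\cG,\cF,\Pi}\ \inf_{\widehat\pi}\ \sup_{\text{tasks, designs}}\E\bigl[v^{\pi^*}-v^{\widehat\pi}\bigr].
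\]
The outer supremum is subject to $\log(|\cG||\Pi|)\le q$ and $\log|\cF|\le s$. The estimator may return any stationary randomized policy. The inner supremum is subject to Assumptions~\ref{as:approx} and~\ref{as:cover} and to $\pi^*\in\Pi$.

\begin{theorem}[Minimax value loss]\label{thm:minimax}
There is an absolute constant $c_0$ with the following property. Let $n_0,n_s\ge1$, $H\ge2$, $12\le C_0,C_s<\infty$, $0<\eps\le1/n$, and $c_0\log(1/\eps)\le s\le q$. Then
\begin{align*}
\mathfrak R&\gtrsim H\wedge H^2\left\{\sqrt{\frac{q}{m_s+Hm_0}}+\sqrt{\frac{s}{Hm_0}}+\frac{q}{m_0\log n}\right\},\\
\mathfrak R&\lesssim H\wedge H^2\left\{\sqrt{\frac{q}{m_s+Hm_0}}+\sqrt{\frac{s}{Hm_0}}+\frac{q}{m_0}\right\}.
\end{align*}
The lower bound of order $H\wedge H^2q/(m_0\log n)$ already holds on a family in which:
\begin{enumerate}
\item[(i)] the tasks have the same known rewards, and their kernels differ at one state-action pair;
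\item[(ii)] $|\Pi|=2$ and $\log|\cF|\le2\log(2/\eps)$;
\item[(iii)] each design covers the occupancy of every stationary policy in its own task, with coefficient $C_0$ or $C_s$, respectively.
\end{enumerate}
\end{theorem}

Taking identical sources extends the lower bound to any fixed $K$. Solving the bounds for $n_0$, with $\zeta$ below a small constant times $H$, gives \eqref{eq:intro}.

The theorem separates three regimes when source data are abundant. Ignoring the logarithm, the loss has the trivial order $H$ until $m_0$ reaches $Hq$. This is also the threshold for learning without a source. Between $Hq$ and $Hq^2/s$, the loss decreases at the rate $1/m_0$ and is governed by certification. The complexity of the correction determines the loss only when $m_0\gtrsim Hq^2/s$.

It is useful to compare this with uniform coverage. If $\mu_0\le C\mu_k$ for all sources, two-step least squares estimates a fixed target backup with squared $L_2(\mu_0)$ error of order $C(\eps^2+Kq/n_s)+s/n_0$. If $\mu_0$ also covers all policies, standard error propagation \citep{MS08} then produces no term in $q/n_0$. By (iii), good exploration within each task is not a substitute for the condition $\mu_0\le C\mu_k$. One changed transition can lead a poor target action to states that the source never visits.

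\subsection{Trajectory Data}

Complete trajectories link each action to its eventual outcome. The next result shows that the certification term persists even with this additional information.

\begin{theorem}[Certification with complete trajectories]\label{thm:traj}
Suppose the learner observes $n_0$ target and $n_s$ source trajectories of infinite length, each started from $\nu$ under the uniformly random policy. Let $L=\lceil\log_2(10n_0)\rceil$, $H\ge L+1$, $0<\eps\le1/n$, and $q\ge c_0L\log(1/\eps)$. There are classes with $|\Pi|=2$, $\log(|\cG||\Pi|)\le q$, and $\log|\cF|\le(L+2)\log(2/\eps)$ for which every estimator has
\[
\E\bigl[v^{\pi^*}-v^{\widehat\pi}\bigr]\gtrsim1\wedge\frac{q}{n_0\log^2n}
\]
on some pair of tasks. This pair satisfies Assumption~\ref{as:approx} and $\pi^*\in\Pi$, and the occupancies of the behavior policy satisfy Assumption~\ref{as:cover} with $C_0=C_s=4$.
\end{theorem}

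\section{Conclusion}\label{sec:conc}

Under partial coverage, offline transfer has three statistical costs: learning the shared structure, learning the correction, and certifying that the source fit applies where the target policy goes. We have determined their dependence on sample sizes, complexity, coverage, and horizon, apart from one logarithm in the third.

The results are statistical, and the estimator searches finite classes exhaustively. The certification lower bound is a worst case over function classes and uses a nonlinear class. We do not claim that it holds for every linear sieve. Its exact logarithmic factor, and its horizon dependence for trajectory data, remain open.

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2013)]{AMK13} Azar, M.~G., Munos, R., and Kappen, H.~J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91.
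\bibitem[Bastani(2021)]{Bas21} Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. \emph{Management Science}, 67.
\bibitem[Ben-David and Urner(2012)]{BU12} Ben-David, S. and Urner, R. (2012). On the hardness of domain adaptation and the utility of unlabeled target samples. \emph{ALT}.
\bibitem[Birg\'e(2006)]{Bir06} Birg\'e, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42.
\bibitem[Chai et~al.(2025)]{CCF25} Chai, J., Chen, E., and Fan, J. (2025). Deep transfer $Q$-learning for offline non-stationary reinforcement learning. arXiv:2501.04870.
\bibitem[Chen et~al.(2022)]{CLJ22} Chen, E., Li, S., and Jordan, M.~I. (2022). Transfer Q-learning. arXiv:2202.04709.
\bibitem[Chen et~al.(2024)]{CCJ24} Chen, E., Chen, X., and Jing, W. (2024). Data-driven knowledge transfer in batch $Q^*$ learning. arXiv:2404.15209.
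\bibitem[Chen et~al.(2026)]{CZCY26} Chen, E., Zhang, E., Chai, J., and Yan, Y. (2026). One-step Bellman alignment enables provably efficient transfer in online RL. arXiv:2601.21924.
\bibitem[Chen and Jiang(2022)]{CJ22} Chen, J. and Jiang, N. (2022). Offline reinforcement learning under value and density-ratio realizability: The power of gaps. arXiv:2203.13935.
\bibitem[Foster et~al.(2022)]{Fos22} Foster, D.~J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}.
\bibitem[Goldenshluger et~al.(2015)]{GJN15} Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electronic Journal of Statistics}, 9.
\bibitem[Goldwasser et~al.(2020)]{GKKM20} Goldwasser, S., Kalai, A.~T., Kalai, Y.~T., and Montasser, O. (2020). Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. \emph{NeurIPS}.
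\bibitem[Jia et~al.(2024)]{Jia24} Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}.
\bibitem[Klivans et~al.(2024)]{KSV24} Klivans, A.~R., Stavropoulos, K., and Vasilyan, A. (2024). Testable learning with distribution shift. \emph{COLT}.
\bibitem[Li et~al.(2024)]{Li24} Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 52.
\bibitem[Li et~al.(2022)]{LCL22} Li, S., Cai, T.~T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B}, 84.
\bibitem[Liu et~al.(2026)]{LSW26} Liu, H., Snyder, B., and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
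\bibitem[Luo et~al.(2026)]{LGC26} Luo, Z., Gan, G., and Cong, L.~W. (2026). Direct knowledge transfer for offline $Q$-learning. arXiv:2611.01942.
\bibitem[Munos and Szepesv\'ari(2008)]{MS08} Munos, R. and Szepesv\'ari, C. (2008). Finite-time bounds for fitted value iteration. \emph{JMLR}, 9.
\bibitem[Qu et~al.(2024)]{Qu24} Qu, C., Shi, L., Panaganti, K., You, P., and Wierman, A. (2024). Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. arXiv:2411.03810.
\bibitem[Rashidinejad et~al.(2021)]{Rash21} Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. \emph{NeurIPS}.
\bibitem[Sidford et~al.(2018)]{Sid18} Sidford, A., Wang, M., Wu, X., Yang, L.~F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}.
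\bibitem[Wu et~al.(2026)]{Wu26} Wu, Z., Zheng, R., Zuo, J., Xu, Z., and Kong, F. (2026). A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207.
\bibitem[Xi and Xie(2026)]{XX26} Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
\bibitem[Xie et~al.(2021)]{Xie21} Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs of the Theoretical Results}\label{app}

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $M$ and with total variance $v$, has absolute value at most $\sqrt{2v\ell}+2M\ell/3$ with probability at least $1-2e^{-\ell}$.

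\subsection{Proof of Lemma~\ref{lem:var}}

For every bounded $U$ on $\cX$, telescoping along the optimal policy gives
\begin{equation}\label{eq:tele}
\E_d[U(x)-\gamma P_0U(z)]=(1-\gamma)\nu(U).
\end{equation}
Taking $U=V$ and using $\E_dr_0=\nu(V^*)$ proves \eqref{eq:flow}.

Let $D=V-W$. Then $\sigma_D^2\le\gamma P_0(D^2)-(\gamma P_0D)^2$. Applying \eqref{eq:tele} to $U=D^2\ge0$ yields
\[
\|\sigma_D^2\|\le\E_d\bigl[D(x)^2-\{\gamma P_0D(z)\}^2\bigr]\le2\,\E_d|D(x)-\gamma P_0D(z)| .
\]
Since $D-\gamma P_0D=(V-\cT_0V)-(W-\cT_0W)$, inequality \eqref{eq:var} follows.\qed

\subsection{Proof of Proposition~\ref{prop:test}}

Condition on the covariates, which fixes at most $|\Theta|^2$ witnesses. By Bernstein's inequality and a union bound, with the stated probability every witness satisfies
\[
|\ip{\omega}{y-\bar y}|\le\sqrt{2\ell\ip{\omega^2}{\sigma^2}/N}+2\ell\|\omega\|_\infty/N .
\]
On this event, every correct candidate is accepted.

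Suppose \eqref{eq:resolve} fails for some $\omega\ge0$. Changing the signs of its coordinates shows that the pair $(\theta,\theta')$ has a witness, say $\omega'$. If both candidates were accepted, the triangle inequality would give $|\ip{\omega'}{h_\theta-h_{\theta'}}|\le t_\theta(\omega')+t_{\theta'}(\omega')$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Write
\[
b=\frac q{m_0},\qquad \eta=\eps+\sqrt{\frac q{m_s}}+\sqrt{\frac s{Hm_0}}+b .
\]
The loss is at most $H$, so we may assume $b\le1/4$. This also ensures $n_0\ge4$. If $C_s=\infty$, then $\eta=\infty$ and all statements below about source density ratios are omitted.

Call $\cU$ \emph{valid} for $W$ if it contains a function within $2\eps$ of $\cT_0W$ in supremum norm. Its \emph{radius} is $\max_{u\in\cU}\|u-\cT_0W\|$.

\paragraph{Step 1: Concentration.}
For a sample of size $N$ from $\mu_k$, let $\lambda$ be the vector of ratios $d(z_i)/\mu_k(z_i)$. Its entries lie in $[0,C]$, where $C$ is $C_0$ or $C_s$. For a fixed function $u$ with $|u|\le7$, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
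\begin{equation}\label{eq:conc}
\bigl|\ip{\lambda}{|u|}-\|u\|\bigr|\le\tfrac12\|u\|+14C\ell/N .
\end{equation}

Require that all correct candidates be accepted in (a), (b), and (c). Require also \eqref{eq:conc}, at level $12q$, for the constant $1$, all differences of candidate functions, and all $v_\theta$, on the samples where they are used. We have $|\cV|\le3|\cG||\Pi|$, and (c) has at most $|\cG|^4$ candidates. Hence the total failure probability is at most
\[
58(K|\cG||\Pi|)^{10}e^{-12q}\le\delta/2 .
\]

For $\tau\ge1$, condition on the sources, block $0$, and the blocks with indices above $\tau$. This fixes $W_\tau$ and the sets used in (d). Require that correct candidates be accepted in (d). Require also \eqref{eq:conc} on block $\tau$, at level $12\tau q$, for the constant $1$ and the functions $g-g_k$, $v_\theta$, and $f-f'$. The conditional failure probability is at most
\[
2|\cF|^2e^{-12\tau s}+2(1+K|\cG|+|\cG|^4+|\cF|^2)e^{-12\tau q}\le\delta2^{-\tau-1}.
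\]
We work on the intersection of these events, which has probability at least $1-\delta$. Steps 2--5 show, in the order in which the algorithm runs, that no required set is empty on it.

\paragraph{Step 2: Source backups and target rewards.}
In (a), an element of $\cG$ within $\eps$ of $\cT_kV$ is correct, so it belongs to $\cG_k(V)$. Suppose $C_sq/n_k\le1$. Then \eqref{eq:conc} gives $\ip{\lambda}{1}\lesssim1$ and $\ip{\lambda^2}{1}\lesssim C_s$. Applying \eqref{eq:resolve} with $\omega=\lambda$, and then \eqref{eq:conc}, gives
\[
\|g-g'\|\lesssim\eps+\sqrt{C_sq/n_k}\qquad\text{for }g,g'\in\cG_k(V).
\]
This bound is trivial if $C_sq/n_k>1$. Since $\sum_k\sqrt{n_k}\le\sqrt{Kn_s}$,
\begin{equation}\label{eq:source}
\sum_kw_k\max_{g,g'\in\cG_k(V)}\|g-g'\|\lesssim\eps+\sqrt{q/m_s}.
\end{equation}
The responses in (b) have variance at most $H^{-2}$. The same argument shows that $\cU_0$ is valid for $0$, with radius
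\begin{equation}\label{eq:alpha0}
\alpha_0\lesssim\eps+\sqrt b/H+b .
\end{equation}

\paragraph{Step 3: Differences of backups.}
Fix $V,W\in\cV$ and put $D=V-W$. The conditional means of $y$ and $y^2$ in (c) are
\[
\gamma P_0D=\cT_0V-\cT_0W
\qquad\text{and}\qquad
\gamma\{\cT_0(D^2)-\cT_00\}.
\]
By Assumption~\ref{as:approx}, some candidate $\theta^*=(h_1^*,h_2^*)$ approximates both within $2\eps$. Consequently $\sigma_D^2\le v_{\theta^*}\le\sigma_D^2+12\eps$. Squaring is $2$-Lipschitz on $[-1,1]$, so $y^2$ has conditional variance at most $4\sigma_D^2$. Thus $\theta^*$ is correct in both tests and belongs to $\Theta(V,W)$.

Let $\theta=(h_1,h_2)\in\Theta(V,W)$ and $E=\|h_1-h_1^*\|+\|h_2-h_2^*\|$. From $\lambda^2\le C_0\lambda$ and \eqref{eq:conc},
\[
t_\theta(\lambda)\lesssim\eps+b+\sqrt{b\|v_\theta\|},
\]
and the same holds for $\theta^*$. Also $\|v_\theta\|\le\|v_{\theta^*}\|+2E$. Therefore \eqref{eq:resolve} and \eqref{eq:conc} imply
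\[
E\lesssim\eps+b+\sqrt{b(\|\sigma_D^2\|+\eps+E)} .
\]
Use $\sqrt{b\eps}\le b+\eps$, and absorb $\sqrt{bE}$ by the arithmetic-geometric mean inequality. This gives $E\lesssim\eps+b+\sqrt{b\|\sigma_D^2\|}$. By \eqref{eq:var}, every $\theta\in\Theta(V,W)$ satisfies
\begin{align}
\|h_1-(\cT_0V-\cT_0W)\|&\lesssim\eps+b+\sqrt{b\{\Delta(V)+\Delta(W)\}},\label{eq:diff}\\
\|v_\theta\|&\lesssim\eps+b+\Delta(V)+\Delta(W).\label{eq:vbound}
\end{align}

\paragraph{Step 4: The correction.}
Fix $\tau\ge1$, and write $W=W_\tau$ and $b_\tau=\tau2^\tau b$. Then $C_0\tau q/N_\tau\le4b_\tau$. Choose $g_k^*\in\cG_k(W)$ within $\eps$ of $\cT_kW$, and $f^*\in\cF$ within $\eps$ of the aggregate correction at $W$. Pointwise,
\[
|\cT_0W-h_{f^*}|\le2\eps+\sum_kw_k|g_k^*-g_k| .
\]
The response in (d) has variance at most $2H^{-2}+2\sigma_W^2$, and Step 3 provides $\theta\in\Theta(W,0)$ with $v_\theta\ge\sigma_W^2$. Hence $f^*$ is correct and is accepted. It follows that $\cU_\tau$ contains $\sum_kw_kg_k^*+f^*$ and is valid for $W$.

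Next we evaluate the allowances at $\lambda$. By \eqref{eq:conc}, \eqref{eq:source}, \eqref{eq:vbound}, and $\Delta(0)\le1/H$,
\[
B(\lambda)\lesssim\eps+\sqrt{q/m_s}+b_\tau,\qquad
S(\lambda)\lesssim C_0\{1/H+\Delta(W)+\eps+b_\tau\}.
\]
The level of this test is $12\tau s$, and $s\le q$. Therefore
\[
t_f(\lambda)\lesssim\eps+\sqrt{\frac q{m_s}}+\sqrt{\frac{\tau2^\tau s}{Hm_0}}+b_\tau+\sqrt{b_\tau\Delta(W)} .
\]
By \eqref{eq:resolve} and \eqref{eq:conc}, the same bound holds for $\|f-f^*\|$ whenever $f$ is accepted. Together with \eqref{eq:source}, this shows that $\cU_\tau$ has radius
\begin{equation}\label{eq:alpha}
\alpha_\tau\lesssim\tau2^\tau\eta+\sqrt{\tau2^\tau\eta\,\Delta(W_\tau)} .
\end{equation}

\paragraph{Step 5: Two properties of compatibility.}
Let $\cU$ be valid for $W$, with radius $\alpha$.

First, every $(Q,V)\in\cG\times\cV$ with $\|Q-\cT_0V\|_\infty\le2\eps$ is compatible with $(W,\cU)$. To see this, combine the element of $\cU$ close to $\cT_0W$ with $h_1^*$ from Step 3. In particular, $(g,g^{\max})$ is compatible if $\|g-Q^*\|_\infty\le\eps$, and $(g,g^\pi)$ is compatible if $\|g-Q^\pi\|_\infty\le\eps$. Such functions $g\in\cG$ exist by Assumption~\ref{as:approx}. The minimizations in the algorithm are therefore feasible, and
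\begin{equation}\label{eq:pess}
\nu(W_{\tau-1})\le\nu(V^*)+\eps\quad(\tau\ge2),\qquad
\mathrm{LB}(\pi)\le\nu(V^\pi)+\eps\quad(\pi\in\Pi).
\end{equation}

Second, suppose that $(Q,V)$ is compatible with $(W,\cU)$ and that, for some $\eps'\ge0$,
\begin{equation}\label{eq:self}
\Delta(V)\le2\|Q-\cT_0V\|+\eps' .
\end{equation}
Compatibility and \eqref{eq:diff} give
\[
\|Q-\cT_0V\|\lesssim\alpha+\eps+b+\sqrt{b\{\Delta(V)+\Delta(W)\}} .
\]
Substituting this in \eqref{eq:self} and absorbing $\sqrt{b\Delta(V)}$ yields
\begin{equation}\label{eq:onestep}
\Delta(V)\lesssim\alpha+\eps+\eps'+b+\sqrt{b\Delta(W)} .
\end{equation}

\paragraph{Step 6: Improvement of the reference.}
Let $\tau\ge2$, and let $V=W_{\tau-1}=Q^{\max}$ be the updated reference. Put $\psi(z)=V(x)-\cT_0V(z)$. By \eqref{eq:flow} and \eqref{eq:pess}, $\E_d\psi\le\eps$. Since $V(x)\ge Q(z)$, the negative part of $\psi$ is at most $|Q-\cT_0V|$. Thus
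\[
\Delta(V)=\E_d\psi+2\E_d\psi_-\le\eps+2\|Q-\cT_0V\|,
\]
which is \eqref{eq:self}. By \eqref{eq:onestep}, \eqref{eq:alpha}, and the arithmetic-geometric mean inequality, there is an absolute constant $c$ such that
\[
\Delta(W_{\tau-1})\le\tfrac14\Delta(W_\tau)+c\,\tau2^\tau\eta .
\]
We have $\Delta(W_\Upsilon)\le1$ and $4^{1-\Upsilon}\le64/n_0^2\lesssim b$. Unrolling the recursion gives
\begin{equation}\label{eq:ref}
\Delta(W_1)\le4^{1-\Upsilon}+16c\,\eta\sum_{\tau\ge2}\tau2^{-\tau}\lesssim\eta,
\qquad\text{and hence}\qquad\alpha_1\lesssim\eta .
\end{equation}

\paragraph{Step 7: From the defect to value loss.}
Let $\pi^\circ\in\Pi$ attain $\eps_\Pi$. Let $g$ attain $\mathrm{LB}(\pi^\circ)$, and put $V=g^{\pi^\circ}$. Outside a set of $d$-measure $\eps_\Pi$, we have $V(x)=g(z)$. So $(g,V)$ satisfies \eqref{eq:self} with $\eps'=\eps_\Pi$.

This pair is compatible with both $(W_1,\cU_1)$ and $(0,\cU_0)$. Apply \eqref{eq:onestep} to each, using \eqref{eq:ref} for the first, and \eqref{eq:alpha0} with $\Delta(0)\le1/H$ for the second. We obtain
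\[
\Delta(V)\lesssim\eps+\eps_\Pi+b+\min\left\{\sqrt{\frac q{m_s}}+\sqrt{\frac s{Hm_0}},\ \sqrt{\frac q{Hm_0}}\right\}.
\]
Finally, \eqref{eq:pess}, the choice of $\widehat\pi$, and \eqref{eq:flow} give
\[
\nu(V^{\widehat\pi})\ge\mathrm{LB}(\widehat\pi)-\eps\ge\nu(V)-\eps\ge\nu(V^*)-H\Delta(V)-\eps .
\]
Multiply by $H$ and use $\max\{m_s,Hm_0\}\ge(m_s+Hm_0)/2$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/n$. The quantities in \eqref{eq:qs} are at most constant multiples of the budgets $q$ and $s$. The contributions $H^2\eps$ and $H\delta$ are absorbed by $H^2q/m_0$.

For the lower bound, it suffices to treat each of the three terms separately. All constructions have $\cA=\{0,1\}$ and deterministic rewards. The intervals $[0,1]$ and $[-1,1]$ have $\eps$-nets with at most $1/\eps$ and $2/\eps$ points, respectively. We take $c_0$ large enough that the classes below meet their budgets and that each integer $N$ is positive.

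\paragraph{Step 1: A hidden curve.}
Let $p$ be a prime and $N\le p$. For a polynomial $\varphi$ of degree less than $N$ over $\mathbb F_p$, let $\Gamma_\varphi\subset\mathbb F_p^2$ be its graph. Let $\Uon$ and $\Uoff$ be the uniform laws on $\Gamma_\varphi$ and on its complement. The next lemma uses the classical $N$-wise independence of the values of a random polynomial.

\begin{lemma}\label{lem:curve}
Fix a list of $M$ flags, each ``on'' or ``off'', of which at most $N$ are ``on''. Draw $\varphi$ uniformly, and then draw $M$ independent points from the laws indicated by the flags. The marginal law of the points is within $(M+N^2)/p$ in total variation of the uniform law on $(\mathbb F_p^2)^M$.
\end{lemma}

\begin{proof}
Replacing $\Uoff$ by the uniform law on $\mathbb F_p^2$ costs $1/p$ per point. The first coordinates of the ``on'' points are independent and uniform, and they are distinct except with probability at most $N^2/p$. Given distinct first coordinates, Lagrange interpolation shows that the second coordinates are independent and uniform.
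\end{proof}

\paragraph{Step 2: The certification instances.}
Choose a prime $p\in[20n^2,40n^2]$, and put
\[
N=\min\left\{n_0,\Bigl\lfloor\frac q{2\log p}\Bigr\rfloor\right\},\qquad
\beta=\min\left\{\frac1H,\frac N{120m_0}\right\}.
\]
The states are an initial state $o$, the grid $\mathbb F_p^2$, and an absorbing state $\bot$. The reward is $0$ at $\bot$ and $1$ elsewhere. An instance is indexed by $\varphi$ and a bad action $a^\circ$.

In both tasks, a grid state moves to $\bot$ if it lies on $\Gamma_\varphi$, and to $o$ otherwise. From $o$, the process stays at $o$ with probability $1-\beta$, and otherwise moves to a draw from $\Uoff$. The only exception is the pair $(o,a^\circ)$ in the target, where $\Uon$ replaces $\Uoff$.

Let $\Pi$ consist of the two constant policies. The policy $\pi^*\equiv1-a^\circ$ has return $H$. Given $\varphi$, a backup is specified by five numbers: its values at $(o,0)$, at $(o,1)$, on the curve, off the curve, and at $\bot$. Every correction vanishes outside $(o,0)$ and $(o,1)$. So Assumption~\ref{as:approx} holds with $|\cG|\le p^N\eps^{-5}$ and $|\cF|\le(2/\eps)^2$.

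Suppose a stationary target policy takes $a^\circ$ at $o$ with probability $u$. Its normalized loss $\Lambda(u)$ equals its occupancy of $\bot$ and solves
\[
\Lambda=\gamma(1-\beta)\Lambda+\gamma^2\beta\{u+(1-u)\Lambda\}.
\]
Hence $\Lambda(u)=\kappa u/(1+\kappa u)$, where $\kappa=\gamma^2\beta H/(1+\gamma\beta)\in[\beta H/6,1]$. In particular,
\begin{equation}\label{eq:loss}
v^{\pi^*}-v^\pi=H\Lambda(u)\ge\beta H^2u/12 .
\end{equation}

The occupancy of $o$ is $\{1-\Lambda(u)\}/(1+\gamma\beta)\in[1/3,1]$. The occupancies of the curve and its complement are this number times $\gamma\beta u$ and $\gamma\beta(1-u)$, spread uniformly. Also $\Lambda(u)\le2\Lambda(1/2)$. Let $\bar d_k$ be the occupancy of the uniformly random policy in task $k$. These formulas show that every stationary target occupancy is at most $12\bar d_0$. All source policies have the same state occupancy as $d$, so their occupancies and $d$ are at most $2\bar d_1$. Writing $C_1=C_s$, take
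\[
\mu_k=(12/C_k)\,\bar d_k+(1-12/C_k)\,\delta_{(\bot,0)} .
\]
Assumption~\ref{as:cover} and properties (i)--(iii) now hold.

\paragraph{Step 3: The bad action cannot be identified.}
Draw $\varphi$ uniformly. Each observed tuple contains at most one grid point. Generate the data by first drawing their \emph{pattern}, in which each grid point is replaced by its flag, and then drawing the points. The law of the pattern does not depend on $\varphi$.

The learner sees the points and the pattern with its flags erased. The law of the erased pattern does not depend on $a^\circ$. Indeed, both actions at $o$ enter the grid with probability $\beta$, and the design masses of $o$, the curve, its complement, and $\bot$ are the same for both values of $a^\circ$.

The source has no ``on'' flags. Their expected number in the target is at most $12m_0\beta\le N/10$, so with probability at least $9/10$ there are at most $N$. For each such pattern, Lemma~\ref{lem:curve} applies with error at most $(n+N^2)/p\le1/10$. Thus, for either $a^\circ$, the law of the data is within $1/5$ of a common law, obtained by filling the erased pattern with independent uniform points.

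It follows that every estimator has $\E u\ge3/10$ on average over $a^\circ$ and $\varphi$. If $N=n_0$, then $N/(120m_0)\ge1/10$, so $\beta\ge1/(5H)$. Otherwise $N\gtrsim q/\log n$. By \eqref{eq:loss},
\[
\mathfrak R\gtrsim\beta H^2\gtrsim H\wedge\frac{H^2q}{m_0\log n}.
\]

\paragraph{Step 4: The pooled and correction terms.}
We use Assouad's method. The states are $1,\ldots,N$, with reward $1$, and an absorbing state $\bot$, with reward $0$. Let $\nu$ be uniform on $\{1,\ldots,N\}$. Fix $\xi\in\{0,1\}^N$ and $\beta\le1/(4H)$. From $(x,a)$, the target moves to $\bot$ with probability
\[
p_0(x,a)=\frac1{4H}+\beta\,\mathbf 1\{a\ne\xi_x\},
\]
and otherwise draws its next state from $\nu$. The source does the same with a probability $p_1$. We consider two cases:
\[
\begin{array}{llll}
\text{pooled:}&p_1=p_0+1/2,&N=\lfloor q/4\rfloor,&M=m_s+Hm_0;\\[2pt]
\text{correction:}&p_1\equiv1/(4H),&N=\lfloor s/4\rfloor,&M=Hm_0 .
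\end{array}
\]

Let $\Pi$ contain the $2^N$ deterministic policies that take action $0$ at $\bot$. Given $\xi$, a backup is specified by three numbers, so we can take $|\cG|\le2^N\eps^{-3}$. Corrections vanish at $\bot$. Elsewhere, they are constant in the pooled case and are multiples of $\mathbf 1\{a\ne\xi_x\}$ in the correction case. So we can take $|\cF|\le2/\eps$ and $|\cF|\le2^{N+1}/\eps$, respectively. Let $\mu_k$ put mass $1/(C_kN)$ on each $(x,a)$ with $x\ne\bot$, and the remaining mass on $(\bot,0)$. Then $d\le C_k\mu_k$.

Let $u=N^{-1}\sum_x\pi(1-\xi_x\mid x)$. The return of $\pi$ is $[1/H+\gamma\{1/(4H)+\beta u\}]^{-1}$, so its value loss is at least $2\beta H^2u/9$.

Flipping $\xi_x$ affects only observations at state $x$. Use $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a'))\le(a-a')^2/\{a'(1-a')\}$. Each such observation contributes at most $6H\beta^2$ in the target, $6\beta^2$ in the pooled source, and $0$ in the correction source. The total divergence is therefore at most $12\beta^2M/N$. Choose
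\[
\beta=\min\bigl\{1/(4H),\sqrt{N/(24M)}\bigr\}.
\]
By Pinsker's inequality, neighboring data laws are within $1/2$ in total variation. Hence $\E u\ge1/4$ on average over $\xi$, and $\mathfrak R\gtrsim H\wedge H^2\sqrt{N/M}$. The two cases give the two remaining terms.\qed

\subsection{Proof of Theorem~\ref{thm:traj}}

Choose a prime $p$ between $2000n^2(L+1)^2$ and twice that number, and put
\[
N=\min\left\{10n_0(L+1),\Bigl\lfloor\frac q{2\log p}\Bigr\rfloor\right\},\qquad
\beta=\frac N{10n_0(L+1)} .
\]

\paragraph{Step 1: The instances.}
The states are $o$, copies of $\mathbb F_p^2$ in layers $1,\ldots,L+1$, and an absorbing state $\top$. From the initial state $o$, the process enters layer $1$ with probability $\beta$ and moves to $\top$ otherwise. The entry law is $\Uoff$, except that it is $\Uon$ under the bad action $a^\circ$ in the target.

From layers $1,\ldots,L$, the process moves to the next layer. Action $0$ draws from $\Uon$ if the current point is on the curve, and from $\Uoff$ otherwise. Action $1$ draws from $\Uoff$ in the source and from $(\Uon+\Uoff)/2$ in the target. Layer $L+1$ leads to $\top$. The reward is $0$ for action $1$ in layers $1,\ldots,L$ and for curve points in layer $L+1$. All other rewards are $1$.

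The optimal policy takes $1-a^\circ$ at $o$ and $0$ elsewhere, and has return $H$. Let $\Pi$ contain the two policies of this form. A trajectory that enters on the curve must either take action $1$ in one of the first $L$ layers or end on the curve. In both cases it misses a reward by time $L+1$. A policy that takes $a^\circ$ with probability $u$ therefore loses at least $\gamma^{L+1}\beta u\ge\beta u/4$.

Under the uniformly random policy, a point in any layer is off the curve with probability $1/2$ in the target and with probability $1$ in the source. The optimal policy never visits the curve, so the coverage coefficients are at most $4$. Given $\varphi$, a backup is specified by at most $4L+7$ numbers. A correction is specified by $L+2$ numbers without reference to $\varphi$: two at $o$, and one for action $1$ in each of the first $L$ layers. This gives the stated class sizes.

\paragraph{Step 2: Indistinguishability.}
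Draw $\varphi$ uniformly and define patterns as before. After a target trajectory takes action $1$ in one of the first $L$ layers, its subsequent flags are independent of its first action. The erased patterns for the two values of $a^\circ$ can thus be coupled to agree unless some target trajectory takes action $0$ in all of these layers. This has probability at most $n_02^{-L}\le1/10$.

There are at most $n(L+1)$ grid points, and the expected number of ``on'' flags is at most $\beta n_0(L+1)=N/10$. By Markov's inequality and Lemma~\ref{lem:curve}, replacing all grid points by independent uniform points changes each data law by at most $1/5$. The laws for the two values of $a^\circ$ are consequently within $1/2$ in total variation. Every estimator then has $\E u\ge1/4$ on average, and its expected loss on some instance is at least
\[
\frac\beta{16}\gtrsim1\wedge\frac q{n_0\log^2n}.
\]
This completes the proof.\qed

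\end{document}
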